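\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\hA}{\widehat{A}}

\begin{document}
\title{Unbiased rank-one estimates of any convex Hessian from $3/2$ Hessian--vector products and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stochastic Newton algorithm can update its inverse Hessian by Riccati's formula when each observation supplies a vector $\phi$ such that $\phi\phi^T$ is unbiased for the Hessian. For the geometric median, one Hessian--vector product gives such a vector, because the Hessian of the loss is a multiple of a projection. This paper asks how much of that structure is needed. We show that an upper bound on the curvature is enough: for every convex loss, $\phi$ can be obtained from $3/2$ products on average, with a variance bounded independently of the dimension and of the condition number. In high dimension, the contribution of long runs is the smallest possible among all adaptive algorithms, constant included. When no curvature bound is known, the optimal mean cost in dimension $p$ is of order $\ln p/\ln\ln p$. As an application, we obtain an efficient Riccati-type Newton algorithm and online confidence intervals for general convex losses.
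\end{abstract}

\section{Introduction}

When observations arrive sequentially, a Newton method must maintain the inverse of a Hessian estimate at a low cost. This is easy if the estimate is a sum of matrices $\phi_i\phi_i^T$. Such a sum is positive by construction, and Riccati's formula (the Sherman--Morrison formula) updates its inverse in $\mathcal O(p^2)$ operations. In linear and logistic regression, the vectors $\phi_i$ are read off the model \cite{BGP,BG}.

Godichon-Baggioni and Lu \cite{GL} brought the geometric median into this class, although the Hessian of its loss has rank $p-1$. They multiply that Hessian by a Gaussian vector and rescale the result. The covariance is correct because this particular Hessian is proportional to its own square. Later work regards the rank-one form as unavailable for general losses, and estimates the inverse Hessian by a truncated Robbins--Monro recursion instead \cite{GLP,GPS}.

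In this paper we ask whether the median is really special. \emph{Given only products $v\mapsto Av$ with a positive semidefinite matrix $A$, how many are needed to produce a vector $\phi$ with $\E[\phi\phi^T]=A$ and a variance that does not grow with the dimension?} The available methods do not settle this. Polynomial approximations of $A^{1/2}$ \cite{Fixman} are biased, and their degree grows with the required accuracy. Randomly truncated Chebyshev series \cite{Adams,HAS} remove the bias of linear quantities, but an unbiased estimate of $A^{1/2}Z$, for a standard Gaussian vector $Z$, has too large a covariance. Curvature propagation \cite{MSS} needs the computational graph of the loss. For the related task of sampling a Gaussian law from products with its precision matrix, $\Omega(\sqrt\kappa\ln p)$ products are necessary in high dimension, where $\kappa$ is the condition number \cite{Chewi}.

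We show that $3/2$ products suffice on average as soon as a bound $L\ge\norm A$ is known (Theorem~\ref{th:main}). The identity used in \cite{GL} turns out to be the first term of a series generated by the logistic map, and we sample one term of that series. Three further results concern all adaptive algorithms with a positive semidefinite output, in high dimension.
\begin{itemize}
\item Runs of more than $k$ products must carry a part of the mean of norm at least $L/(4k^2)$. Our estimate attains this value at every power of two (Theorem~\ref{th:tail}).
\item The optimal product of the mean cost and the \emph{relative} second moment is of order $\sqrt\kappa$ (Theorem~\ref{th:rel}).
\item If $L$ is unknown, the optimal mean cost is of order $\ln p/\ln\ln p$ (Theorem~\ref{th:scale}).
\end{itemize}
Thus the essential ingredient in \cite{GL} is the weight $\norm{X-h}$, which is the reciprocal of a curvature bound. To our knowledge these four results are new.

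Several of the tools are borrowed. In its trigonometric form our series is a classical telescoping identity. Sampling one dyadic level is the debiasing device of \cite{RG}, and the conflict between positivity and unbiasedness is studied for scalars in \cite{JT}. The lower bounds start from the simulation of adaptive algorithms by block Krylov methods and from the comparison of Gram matrices in \cite{Chewi}; see also \cite{Chen,DEM,ZS}. What we add is that the mean of any positive estimate is described by a polynomial which is nonnegative on the whole real line.

Section~\ref{sec:frame} sets up the problem and derives the series. The estimates and their optimality are the subject of Section~\ref{sec:est}. Section~\ref{sec:newton} applies them to a stochastic Newton algorithm and to online inference, and Section~\ref{sec:proofs} contains all the proofs.

\section{Framework}\label{sec:frame}
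\subsection{General framework}

We wish to minimize $G(h)=\E[g(X,h)]$ over $h\in\R^p$, where $g(X,\cdot)$ is convex. We write $\preceq$ for the order on symmetric matrices and $\norm\cdot$ for the Euclidean and spectral norms. The statistical results of Section~\ref{sec:newton} use two assumptions.
\begin{itemize}
\item \textbf{Assumption 1.} For each $h$, almost surely, $g(X,\cdot)$ is twice differentiable at $h$ and
\[0\preceq\nabla^2g(X,h)\preceq L(X,h)I_p,\]
where $L>0$ is a known function with $\sup_h\E[L(X,h)^2]<\infty$. The function $G$ is $C^2$, with $\nabla G(h)=\E[\nabla g(X,h)]$ and $\nabla^2G(h)=\E[\nabla^2g(X,h)]$.
\item \textbf{Assumption 2.} $G$ has a minimizer $m$, and $H=\nabla^2G(m)$ is positive definite. For some $C$ and all $h$, $\E\norm{\nabla g(X,h)}^2\le C(1+G(h)-G(m))$. Moreover, $\E\norm{\nabla g(X,h)-\nabla g(X,m)}^2\to0$ as $h\to m$.
\end{itemize}
For the geometric median they hold with $L(X,h)=\norm{X-h}^{-1}$, provided that $X$ is not supported on a line and $\sup_h\E\norm{X-h}^{-2}<\infty$.

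Until Section~\ref{sec:newton}, we fix one matrix $A=\nabla^2g(X,h)$ and access it through exact products $v\mapsto Av$. Such a product is a limit of gradient differences, and automatic differentiation computes it at a cost comparable to that of a gradient \cite{Pearl}.

A \emph{positive estimate} is a measurable randomized algorithm which chooses its products adaptively, stops after $N$ of them, and returns a matrix $\hA\succeq0$ of any rank. It is \emph{unbiased} on a class of matrices if $\E_A[\hA]=A$ for every $A$ in the class. We measure its variability by
\[\mu_2(A)=\sup_{\norm u=1}\E_A\big[(u^T\hA u)^2\big].\]
Finally, $\mathcal S_p[a,b]$ is the set of symmetric $p\times p$ matrices with spectrum in $[a,b]$.

\subsection{The case of the geometric median}

Let $Z\sim\mathcal N(0,I_p)$. The vector $L^{-1/2}AZ$ costs one product and has covariance $A^2/L$. For the median,
\[A=\frac1{\norm{X-h}}\Big(I_p-\frac{(X-h)(X-h)^T}{\norm{X-h}^2}\Big),\qquad L=\frac1{\norm{X-h}},\]
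so $A/L$ is a projection and $A^2/L=A$. This is the construction of \cite{GL}, with their finite difference replaced by its limit. For a general $A\in\mathcal S_p[0,L]$, it misses the part $A-A^2/L$.

\subsection{How to recover the missing part}

Take $L=1$. The missing part $A-A^2$ is again positive semidefinite, and its norm is at most $1/4$. A product with it costs two products with $A$. We therefore face the original problem for a matrix which is four times smaller and only twice as expensive.

To iterate this, let $f_0(x)=x$ and $f_{j+1}=4f_j(1-f_j)$. Each $f_j$ maps $[0,1]$ into $[0,1]$, and $f_j=f_j^2+f_{j+1}/4$. By induction,
\begin{equation}\label{eq:partial}
x=\sum_{i=0}^j4^{-i}f_i(x)^2+4^{-j-1}f_{j+1}(x).
\end{equation}
Hence, for every $A\in\mathcal S_p[0,L]$,
\begin{equation}\label{eq:series}
A=L\sum_{j\ge0}4^{-j}f_j(A/L)^2 .
\end{equation}
Since $f_j(\sin^2\theta)=\sin^2(2^j\theta)$, we also have $f_j(x)=\frac12\big(1-T_{2^j}(1-2x)\big)$, where $T_n$ is the Chebyshev polynomial of degree $n$.

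\section{Rank-one estimates of the Hessian}\label{sec:est}
\subsection{The logistic estimate}
\subsubsection{Definition of the estimate}

Draw $J\ge0$ with $\Pb(J=j)=\pi_j=\frac34 4^{-j}$, independently of $Z$, and put $N=2^J$. With $B=I_p-2A/L$, compute
\[y_0=Z,\qquad y_1=BZ,\qquad y_{l+1}=2By_l-y_{l-1}\quad(1\le l<N).\]
This takes $N$ products and a fixed number of stored vectors, and it gives $f_J(A/L)Z=(y_0-y_N)/2$. The estimate is $\hA=\phi\phi^T$, where
\begin{equation}\label{eq:phi}
\phi=\Big(\frac{L\,4^{-J}}{\pi_J}\Big)^{1/2}f_J(A/L)Z .
\end{equation}
For the above law of $J$, this is simply $\phi=\sqrt{L/3}\,(y_0-y_N)$.

To favor small eigenvalues, we also allow a parameter $\rho=2^r$, with $r\ge0$ an integer, and use \eqref{eq:phi} with
\begin{equation}\label{eq:pi}
\pi_j=\frac3{4\rho}\min\{1,\rho^24^{-j}\}\quad(j\ge1),\qquad\pi_0=1-\sum_{j\ge1}\pi_j .
\end{equation}
The first law is the case $\rho=1$.

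\subsubsection{Main properties}

The first theorem bounds both the cost and the variance. The matrix $A$ is allowed to be singular.

\begin{theorem}\label{th:main}
Let $A\in\mathcal S_p[0,L]$. For every $\rho$,
\[\E[\phi\phi^T]=A\qquad\text{and}\qquad\E[N]<13/4.\]
Given $J$, the vector $\phi$ is centered Gaussian with covariance $D_J\preceq\frac43(\rho A+\rho^{-1}LI_p)$. If $\rho=1$, then for every unit vector $u$,
\[\E[N]=\frac32\qquad\text{and}\qquad\E\big[(u^T\phi)^4\big]\le4L\,u^TAu,\]
and for every $k\in\{1,2,4,8,\dots\}$,
\[\Pb(N>k)=\frac1{4k^2}\qquad\text{and}\qquad\norm{\E\big[\phi\phi^T\ind_{N>k}\big]}\le\frac L{4k^2}.\]
\end{theorem}

See Section~\ref{pr:main} for the proof.

\begin{remark}
Let $\rho=1$ and let $(\varepsilon_j)$ be independent random signs. The recurrence yields every $f_j(A/L)Z$ with $j\le J$, and $\Pb(J\ge j)=4^{-j}$. By \eqref{eq:series}, the vector $\sqrt L\sum_{j\le J}\varepsilon_jf_j(A/L)Z$ also has covariance $A$, at the same cost. For the median all terms with $j\ge1$ vanish, and this is the vector of \cite{GL} up to its sign.
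\end{remark}

\subsubsection{Optimality results}

The mean cost of an estimate can always be lowered, at the expense of its variance, by skipping it at random. The value $3/2$ is therefore not a minimum by itself. What cannot be reduced is the contribution of long runs. We take $L=1$.

\begin{theorem}\label{th:tail}
For each $p$, consider a positive estimate which is unbiased on $\mathcal S_p[0,1]$. Suppose that the supremum of $\mu_2$ on this class grows at most polynomially in $p$. Then for every integer $k\ge1$,
\[\liminf_{p\to\infty}\ \sup_{A\in\mathcal S_p[0,1]}\norm{\E_A\big[\hA\,\ind_{N>k}\big]}\ \ge\ \frac1{4k^2}.\]
\end{theorem}

This is proved in Section~\ref{pr:lower}. In particular, no fixed budget works in all dimensions, and the logistic estimate is exactly optimal at all powers of two simultaneously. If each moment of $u^T\hA u$ is bounded uniformly in $p$, $A$ and $u$, as it is for \eqref{eq:phi}, then H\"older's inequality shows that the exponent $2$ in $\Pb(N>k)=\mathcal O(k^{-2})$ cannot be increased.

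The condition number reappears if each direction must be estimated with the same relative precision. The family \eqref{eq:pi} then achieves the best trade-off up to a constant.

\begin{theorem}\label{th:rel}
Let $\kappa\ge8$. Say that $(\nu,K)$ is attainable if, for infinitely many $p$, some positive estimate is unbiased on $\mathcal S_p[1/\kappa,1]$ and satisfies on this class
\[\E_A[N]\le\nu,\qquad\E_A\big[(u^T\hA u)^2\big]\le K(u^TAu)^2\quad\text{for all }u.\]
Every attainable pair satisfies $\nu K\ge\sqrt\kappa/80$. The logistic estimate with $\sqrt\kappa\le\rho<2\sqrt\kappa$ attains $(13/4,\,8\sqrt\kappa)$.
\end{theorem}

The proof is also in Section~\ref{pr:lower}.

\subsection{Estimates without a curvature bound}
\subsubsection{Definition of the estimate}\label{sec:noL}

When $L$ is unknown, we estimate it by a short power iteration, in the manner of \cite{Dixon}. Let $k=\lceil10\ln p/\ln\ln p\rceil$ and $M=\lceil p^{5/k}\rceil$. Draw $U$ uniformly on the unit sphere and set
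\[\widehat L=\big(p^5\|A^kU\|\big)^{1/k}.\]
If $\widehat L=0$, put $\psi=0$. Otherwise, generate $M$ independent copies $\phi_1,\dots,\phi_M$ of \eqref{eq:phi} with $\rho=1$, $L=\widehat L$, and $Z$ uniform on the sphere of radius $\sqrt p$. Replace a copy by $0$ if $\|f_J(A/\widehat L)Z\|>\sqrt p$. Finally, put $\psi=M^{-1/2}\sum_i\phi_i$.

\subsubsection{Optimality results}

Let $\nu_p(K)$ be the infimum of $\sup_{A\succeq0}\E_A[N]$ over the positive estimates which are unbiased for all $A\succeq0$ and satisfy $\mu_2(A)\le K\norm A^2$. The next theorem determines its order.

\begin{theorem}\label{th:scale}
For every $K\ge8$ and all large enough $p$,
\[\frac1{1000K}\,\frac{\ln p}{\ln\ln p}\ \le\ \nu_p(K)\ \le\ 11\,\frac{\ln p}{\ln\ln p}.\]
The upper bound is achieved by an estimate of rank at most one.
\end{theorem}

The proof occupies Section~\ref{pr:scale}. It shows that $\psi\psi^T$ has relative bias at most $p^{-3}$, and removes that bias by a rare correction. The correction is cheap in products, but we do not bound its arithmetic cost.

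\subsection{Comparison of the methods}

Table~\ref{tab} compares the guarantees on $\mathcal S_p[0,1]$. Each of the first four estimates lacks positivity, unbiasedness or a bounded variance. The comparison is theoretical, and no simulations are reported.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Estimate&Positive&Unbiased&$\E[N]$&$\sup\mu_2$\\\hline
$\frac12(AZZ^T+ZZ^TA)$&no&yes&$1$&$3$\\
$AZZ^TA$, as in \cite{GL}&yes&only if $A^2=A$&$1$&$3$\\
$q(A)ZZ^Tq(A)$ with $q(x)\approx\sqrt x$&yes&no&$\deg q$&$\mathcal O(1)$\\
$pA$ with probability $1/p$, else $0$&yes&yes&$1$&$p$\\
Logistic estimate, $\rho=1$&yes&yes&$3/2$&$\le4$\\\hline
\end{tabular}
\caption{Estimates of $A$ from matrix--vector products.}\label{tab}
\end{table}

\section{Stochastic Newton algorithm, confidence intervals and tests}\label{sec:newton}
\subsection{Definition of the algorithm}

Let $(X_n)$ be independent copies of $X$. Fix $m_0$, a positive definite matrix $S_0$, and a value of $\rho$. For $n\ge1$, let $\phi_n$ be the vector \eqref{eq:phi} built with fresh randomness from $A_n=\nabla^2g(X_n,m_{n-1})$ and $L_n=L(X_n,m_{n-1})$. Set
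\begin{align*}
m_n&=m_{n-1}-S_{n-1}^{-1}\nabla g(X_n,m_{n-1}),\\
\psi_n&=\phi_n+\sqrt{\beta_n}\,Z'_n,\\
S_n^{-1}&=S_{n-1}^{-1}-\frac{S_{n-1}^{-1}\psi_n\psi_n^TS_{n-1}^{-1}}{1+\psi_n^TS_{n-1}^{-1}\psi_n},
\end{align*}
so that $S_n=S_0+\sum_{i\le n}\psi_i\psi_i^T$. Here the $Z'_n$ are independent standard Gaussian vectors, and $\beta_n=c_\beta n^{-\beta}$ with $c_\beta>0$ and $0<\beta<1/2$. This is the regularization of \cite{GL}, merged into a single update. With $\rho=1$, a step costs on average one gradient, $3/2$ products and $\mathcal O(p^2)$ further operations.

\subsection{Convergence results}

Write $\Sigma=\E[\nabla g(X,m)\nabla g(X,m)^T]$, and
\[\overline S_n=\frac{S_n}n,\qquad\overline\Sigma_n=\frac1n\Big(I_p+\sum_{i=1}^n\nabla g(X_i,m_{i-1})\nabla g(X_i,m_{i-1})^T\Big).\]
The algorithm is asymptotically efficient whatever the structure of the Hessian.

\begin{theorem}\label{th:newton}
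Under Assumptions 1 and 2, $m_n\to m$ and $\overline S_n\to H$ almost surely, and $\overline\Sigma_n\to\Sigma$ in probability. Moreover,
\[\sqrt n\,(m_n-m)\xrightarrow[n\to\infty]{\mathcal L}\mathcal N\big(0,H^{-1}\Sigma H^{-1}\big).\]
\end{theorem}

Given Theorem~\ref{th:main}, the proof in Section~\ref{pr:newton} follows a standard route \cite{BG,LP}. Efficiency for general losses is already known for the algorithms of \cite{GLP,GPS}. The difference here is that the Hessian recursion needs no step size of its own, no truncation and no projection, in exchange for the knowledge of $L$. Its rank-one form also gives a finite-sample comparison with $S_n^*=S_0+\sum_{i\le n}(A_i+\beta_iI_p)$, whose computation would take $p$ products per step.

\begin{theorem}\label{th:finite}
Suppose that Assumption 1 holds. Let $Q$ be a fixed positive definite matrix and let $\tau$ be a constant such that, almost surely and for all $i$,
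\[\tr\Big(Q^{-1}\big[\tfrac43(\rho A_i+\rho^{-1}L_iI_p)+\beta_iI_p\big]\Big)\le\tau.\]
Then for $\varepsilon,\delta\in(0,1)$, with probability at least $1-\delta$, for all $n$ and both signs,
\[\pm(S_n-S_n^*)\preceq\varepsilon S_n^*+\frac{4\tau}\varepsilon\ln\Big(\frac{2p}\delta\Big)Q.\]
\end{theorem}

See Section~\ref{pr:finite} for the proof. For example, suppose that $\tr(H^{-1}A_i)=\mathcal O(p)$ and $L_i\le L$, and put $\kappa=L/\lambda_{\min}(H)$. Taking $Q=H$, $\rho\asymp\sqrt\kappa$ and $c_\beta\le L/\rho$ gives $\tau=\mathcal O(p\sqrt\kappa)$. For fixed $\varepsilon$, the last term is then a small fraction of $nH$ after $\mathcal O(p\sqrt\kappa\ln(2p/\delta))$ observations.

\subsection{Confidence intervals and tests}

Suppose that $\Sigma$ is positive definite. By Theorem~\ref{th:newton} and Slutsky's lemma, for every $x_0\ne0$,
\[\frac{\sqrt n\,x_0^T(m_n-m)}{\big(x_0^T\overline S_n^{-1}\overline\Sigma_n\overline S_n^{-1}x_0\big)^{1/2}}\xrightarrow{\mathcal L}\mathcal N(0,1),\qquad
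n(m_n-m)^T\overline S_n\overline\Sigma_n^{-1}\overline S_n(m_n-m)\xrightarrow{\mathcal L}\chi^2_p.\]
All these matrices are maintained by rank-one updates. The online intervals and tests given in \cite{GL} for the median thus extend to every loss satisfying our assumptions.

\section{Proofs}\label{sec:proofs}

We use the inequalities of Markov and Chebyshev \cite{Rivlin}. If a polynomial $q$ of degree at most $n$ satisfies $|q|\le c$ on $[a,b]$, then
\begin{equation}\label{eq:markov}
\max_{[a,b]}|q'|\le\frac{2n^2c}{b-a}\qquad\text{and}\qquad|q(a-t)|\le c\,T_n\Big(1+\frac{2t}{b-a}\Big)\quad(t\ge0).
\end{equation}

\subsection{Proof of Theorem \ref{th:main}}\label{pr:main}

Summing \eqref{eq:pi} gives $\pi_0=1-(3r+1)/(4\rho)$. Since $4\cdot2^r\ge3r+4$, we have $\pi_0\ge3/(4\rho)$. Moreover,
\[\E[N]=\pi_0+\frac3{4\rho}\sum_{j=1}^r2^j+\frac{3\rho}4\sum_{j>r}2^{-j}=\pi_0+\frac94-\frac3{2\rho}.\]
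This is less than $13/4$, and it equals $3/2$ when $\rho=1$.

Given $J=j$, the vector $\phi$ is centered Gaussian with covariance $D_j=L4^{-j}f_j(A/L)^2/\pi_j$. By \eqref{eq:series}, $\sum_j\pi_jD_j=A$, so the estimate is unbiased and $D_j\preceq A/\pi_j$. Together with $0\le f_j\le1$ on $[0,1]$, this yields
\begin{equation}\label{eq:D}
D_j\preceq\tfrac43\rho A\quad(j\le r),\qquad D_j\preceq\tfrac43\rho^{-1}LI_p\quad(j>r).
\end{equation}
Let now $\rho=1$. Then $D_j\preceq\frac43LI_p$ for all $j$, whence
\[\E[(u^T\phi)^4]=3\E[(u^TD_Ju)^2]\le4L\,u^TAu.\]
For $k=2^j$ we have $\Pb(N>k)=4^{-j-1}=1/(4k^2)$. Finally, \eqref{eq:partial} gives $\E[\phi\phi^T\ind_{N>k}]=L4^{-j-1}f_{j+1}(A/L)$, whose norm is at most $L/(4k^2)$.\hfill$\square$

\subsection{Positive estimates and nonnegative polynomials}

All the lower bounds rest on one lemma. Let $1\le k\le\ln p$, and let $\lambda_0,\dots,\lambda_{2k}$ be distinct nonnegative nodes. Denote their Lagrange polynomials by $\ell_i$, and put $\Lambda(x)=\sum_i|\ell_i(x)|$. Let $d=\lfloor(p-1)/(2k+1)\rfloor$ and choose $d_i\in\{d,d+1\}$ with sum $p-1$. For $x\ge0$, define
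\[A_x=\operatorname{diag}(\lambda_0I_{d_0},\dots,\lambda_{2k}I_{d_{2k}},x).\]
Let $e$ be the last basis vector and let $O$ be a Haar-distributed orthogonal matrix. We run a positive estimate on $O^TA_xO$ and set $Y_x=e^TO\hA O^Te$. This is the value of the estimate on an eigenvector with eigenvalue $x$.

\begin{lemma}\label{lem}
There are an absolute constant $p_0$ and an absolute sequence $\epsilon_p\to0$ with the following property. Let $p\ge p_0$, and suppose that the estimate uses at most $k$ products and that $\E[Y_{\lambda_i}]<\infty$ for all $i$. Then there is a polynomial $s$ of degree at most $2k$, nonnegative on all of $\R$, such that
\[(1-\epsilon_p)s(x)\le\E[Y_x]\le(1+\epsilon_p)s(x)+\exp(-p^{1/30})\,\E[Y_x^2]^{1/2}\]
for every $x\ge0$ with $\Lambda(x)\le p^{1/20}$.
\end{lemma}

\paragraph{Reduction to a Krylov matrix.}
We may assume that exactly $k$ products are used, at vectors $v_1,\dots,v_k$. We reveal $O$ only as it is needed. At each stage $O$ is known on a subspace $\mathcal V$, with image $\mathcal U$. By invariance of the Haar measure, its restriction to $\mathcal V^\perp$ is conditionally a uniform isometry onto $\mathcal U^\perp$.

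Let $z_t,z'_t$, for $1\le t\le k$, be independent standard Gaussian vectors. The product $O^TA_xOv_t$ is generated in two steps.
\begin{enumerate}
\item If $v_t\notin\mathcal V$, let $a$ be its normalized component in $\mathcal V^\perp$. Define $Oa$ as the normalized projection of $z_t$ on $\mathcal U^\perp$, and enlarge both spaces.
\item If $A_xOv_t\notin\mathcal U$, let $b$ be its normalized component in $\mathcal U^\perp$. Define $O^Tb$ as the normalized projection of $z'_t$ on $\mathcal V^\perp$, and enlarge both spaces.
\end{enumerate}
At the end, $O$ is completed by a uniform isometry, using fresh randomness. Each draw has the required conditional law, so $(O,\hA)$ has the correct joint law.

Let $\omega$ consist of the $z'_t$ and the random seed of the algorithm. Put $\mathbf Z=(z_1,\dots,z_k)$ and $\mathbf K=(\mathbf Z,A_x\mathbf Z,\dots,A_x^k\mathbf Z)$. After $t$ products, the following statements hold.
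\begin{itemize}
\item The vectors constructed in $\mathcal U$ are combinations of the $A_x^lz_i$ with $l\le t$, and the coefficients are functions of $(\omega,\mathbf K^T\mathbf K)$.
\item The vectors constructed in $\mathcal V$, including the queries and the answers, are functions of $(\omega,\mathbf K^T\mathbf K)$.
\end{itemize}
This follows by induction, because projections and normalizations involve only inner products, while multiplication by $A_x$ only shifts coefficients. For the same reason, none of these functions depends on $x$.

Write $P$ for orthogonal projections, with $P_{\mathbf K}$ the projection on the column space of $\mathbf K$. Averaging over the final isometry gives
\[\E[O\hA O^T\mid\omega,\mathbf Z]=OP_{\mathcal V}\hA P_{\mathcal V}O^T+\gamma P_{\mathcal U^\perp},\qquad\gamma=\frac{\tr(P_{\mathcal V^\perp}\hA)}{\dim\mathcal V^\perp}\ge0.\]
We split $P_{\mathcal U^\perp}=(P_{\mathbf K}-P_{\mathcal U})+(I_p-P_{\mathbf K})$ and apply Gram--Schmidt to the first part. The right side becomes $\mathbf K\Gamma\mathbf K^T+\gamma(I_p-P_{\mathbf K})$. Here $\Gamma\succeq0$ and $\gamma\ge0$ are functions of $(\omega,\mathbf K^T\mathbf K)$ which do not depend on $x$.

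\paragraph{The last eigenvalue is a shift of Wishart matrices.}
Split the rows of $\mathbf Z$ into blocks $\mathbf Z_i$ of size $d_i\times k$ and a last row $w^T$. Put $W_i=\mathbf Z_i^T\mathbf Z_i$. The blocks of $\mathbf K^T\mathbf K$ are the matrices $\mathbf Z^TA_x^l\mathbf Z$ with $l\le2k$. By Lagrange interpolation,
\begin{equation}\label{eq:shift}
\mathbf Z^TA_x^l\mathbf Z=\sum_i\lambda_i^lW_i+x^lww^T=\sum_i\lambda_i^lW_i',\qquad W_i'=W_i+\ell_i(x)ww^T .
\end{equation}
We may thus regard $\Gamma$ and $\gamma$ as functions of $(\omega,W')$. With $\xi(x)=\mathbf K^Te=(x^lw)_{0\le l\le k}$, we obtain
\begin{equation}\label{eq:cond}
\E[Y_x\mid\omega,\mathbf Z]=\xi(x)^T\Gamma(\omega,W')\xi(x)+\gamma(\omega,W')\big(1-\norm{P_{\mathbf K}e}^2\big).
\end{equation}

Let $\mathcal T$ be the set of tuples $(M_i)$ of symmetric matrices with $\norm{M_i/d_i-I_k}\le p^{-1/4}$ for all $i$. Define the event
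\[\mathcal E=\{W'\in\mathcal T,\ \norm w^2\le p^{1/20}\}.\]
For large $p$ we have $d\ge p/(4\ln p)$. Also, $\norm w^2\le p^{1/20}$ implies $\Lambda(x)\norm w^2\le p^{1/10}$. We need three estimates, all valid for large $p$.

\emph{(a) The event $\mathcal E$ is very likely.} With probability at least $1-2e^{-t^2/2}$, all singular values of $\mathbf Z_i$ lie within $\sqrt k+t$ of $\sqrt{d_i}$ \cite{DS}. For $t=p^{1/5}$ this gives $\norm{W_i/d_i-I_k}=o(p^{-1/4})$. Furthermore, $\Pb(\norm w^2>p^{1/20})\le\exp(-(p^{1/40}-\sqrt k)^2/2)$, and $p^{1/10}/d=o(p^{-1/4})$. Hence $\Pb(\mathcal E^c)\le\exp(-2p^{1/30})$.

\emph{(b) On $\mathcal E$, the vector $e$ is almost orthogonal to the columns of $\mathbf K$.} Take $v=\sum_{l\le k}A_x^l\mathbf Zc_l$ and put $q(t)=\sum_lt^lc_l\in\R^k$. By \eqref{eq:shift},
\[\norm v^2=\sum_iq(\lambda_i)^TW'_iq(\lambda_i)\ge\frac d2\max_i\norm{q(\lambda_i)}^2.\]
On the other hand, $|e^Tv|=|w^Tq(x)|\le\norm w\Lambda(x)\max_i\norm{q(\lambda_i)}$. Therefore $\norm{P_{\mathbf K}e}^2\le2p^{3/20}/d$, which tends to $0$.

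\emph{(c) The shift barely changes the density on $\mathcal T$.} The density of $W_i$ is proportional to $\det(M)^{(d_i-k-1)/2}e^{-\tr M/2}$. The gradient of its logarithm is $\frac12((d_i-k-1)M^{-1}-I_k)$. This matrix has norm at most $2p^{-1/4}$ when $\norm{M/d_i-I_k}\le2p^{-1/4}$. Fix $w$ with $\norm w^2\le p^{1/20}$, and $(M_i)\in\mathcal T$. The segment from $M_i$ to $M_i-\ell_i(x)ww^T$ stays in that region. At $(M_i)$, the logarithms of the density of $W'$ given $w$ and of the density of $W$ thus differ by at most $2p^{-1/4}p^{1/10}$, which tends to $0$.

\paragraph{Conclusion.}
Define
\[s(x)=\E\Big[\big(\xi(x)^T\Gamma(\omega,W)\xi(x)+\gamma(\omega,W)\big)\ind_{\{W\in\mathcal T,\ \norm w^2\le p^{1/20}\}}\Big].\]
The law of $(\omega,W,w)$ does not depend on $x$. The integrand is a polynomial in $x$ of degree at most $2k$, nonnegative on $\R$. By \eqref{eq:cond}, (b) and (c),
\[(1-\epsilon_p)s(x)\le\E[Y_x\ind_{\mathcal E}]\le(1+\epsilon_p)s(x).\]
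This applies at the $2k+1$ nodes, where $\Lambda=1$, and shows that the integrand is integrable there. Its coefficients are therefore integrable, and $s$ is a polynomial. Finally, (a) and the Cauchy--Schwarz inequality give $0\le\E[Y_x\ind_{\mathcal E^c}]\le\exp(-p^{1/30})\E[Y_x^2]^{1/2}$.\hfill$\square$

\subsection{Proof of Theorems \ref{th:tail} and \ref{th:rel}}\label{pr:lower}

Here and in Section~\ref{pr:scale}, Lemma~\ref{lem} is applied to $\hA\ind_{N\le k}$. This is a positive estimate which uses at most $k$ products. When $\hA$ is unbiased at the matrices $O^TA_xO$, positivity gives $\E[Y_x]\le x$.

\paragraph{Contribution of long runs.}
Let $\eta_p\le1$ be the supremum in Theorem~\ref{th:tail}. Pass to a subsequence along which $\eta_p$ converges to its lower limit $\eta$. Fix nodes in $[0,1]$, so that $\Lambda$ is bounded on $[0,1]$. For $x\in[0,1]$, we have $x-\eta_p\le\E[Y_x]\le x$, and $\E[Y_x^2]$ is polynomially bounded in $p$.

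The polynomials given by Lemma~\ref{lem} are therefore uniformly bounded on $[0,1]$. A further subsequence converges to a polynomial $s$ of degree at most $2k$ with
\[s\ge0\ \text{ on }\R,\qquad0\le x-s(x)\le\eta\ \text{ on }[0,1].\]
In particular $s(0)=0$. Since $s$ is nonnegative on both sides of $0$, we also have $s'(0)=0$. The polynomial $x-s(x)-\eta/2$ is bounded by $\eta/2$ in absolute value on $[0,1]$ and has derivative $1$ at $0$. By \eqref{eq:markov}, $1\le2(2k)^2\eta/2=4k^2\eta$. This proves Theorem~\ref{th:tail}.

\paragraph{Relative precision: upper bound.}
If $A\in\mathcal S_p[1/\kappa,1]$ and $\rho^2\ge\kappa$, then $\rho^{-1}I_p\preceq\rho A$. By \eqref{eq:D}, $D_J\preceq\frac43\rho A$. Hence $\E[(u^T\phi)^4]\le4\rho(u^TAu)^2\le8\sqrt\kappa(u^TAu)^2$.

\paragraph{Relative precision: lower bound.}
Let $\delta=1/\kappa$ and $k=\lfloor4K\nu\rfloor$. Then $\Pb_A(N>k)\le\nu/(k+1)\le1/(4K)$. The Cauchy--Schwarz inequality gives
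\[A/2\preceq\E_A[\hA\ind_{N\le k}]\preceq A.\]
If $k=0$, the middle term does not depend on $A$, and the choices $A=I_p$ and $A=\delta I_p$ contradict each other. So $k\ge1$. The compactness argument above, with nodes in $[\delta,1]$, gives a polynomial $s\ge0$ on $\R$, of degree at most $2k$, such that $x/2\le s(x)\le x$ on $[\delta,1]$.

Put $q(x)=(s(x)-s(\delta))/(x-\delta)$. On $[4\delta,1]$,
\[\frac13\le\frac{x/2-\delta}{x-\delta}\le q(x)\le\frac{x-\delta/2}{x-\delta}\le\frac76,\]
whereas $s(-5\delta)\ge0$ implies $q(-5\delta)\le1/6$. Thus $|q-3/4|$ is at most $5/12$ on $[4\delta,1]$ and at least $7/12$ at $-5\delta$. We now use \eqref{eq:markov}, the bound $\delta\le1/8$, and the inequality $T_n(1+t)\le\cosh(n\sqrt{2t})$. They give
\[7/5\le T_{2k}(1+36\delta)\le\cosh\big(2k\sqrt{72\delta}\big).\]
Since $\operatorname{arccosh}(7/5)>0.86$ and $2\sqrt{72}<17$, we obtain $k\ge\sqrt\kappa/20$. Hence $K\nu\ge\sqrt\kappa/80$.\hfill$\square$

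\subsection{Proof of Theorem \ref{th:scale}}\label{pr:scale}

\paragraph{Lower bound.}
Let $k=\lfloor\ln p/(200\ln\ln p)\rfloor$. Suppose that an estimate allowed in the definition of $\nu_p(K)$ satisfies $\sup_A\E_A[N]\le k/(4K)$. Then $\Pb_A(N>k)\le1/(4K)$. Take the nodes $\lambda_i=i/(2k)$ and put $b=64k^2$. For $x\in[0,b]$ and large $p$,
\[\Lambda(x)\le(2k+1)(2kb)^{2k}=\exp\big((6+o(1))k\ln k\big)\le p^{1/20}.\]
Lemma~\ref{lem} gives a polynomial $s\ge0$ on $\R$ with $s(x)\le2x$ on $[0,b]$. As before, $s(0)=s'(0)=0$. So $q(x)=s(x)/x$ is a polynomial with $q(0)=0$ and $|q-1|\le1$ on $[0,b]$. By \eqref{eq:markov}, $|q'|\le8k^2/b=1/8$ on this interval, and therefore $s(1)=q(1)\le1/8$.

However, $\norm{A_1}=1$, so $\E[Y_1^2]\le K$. The Cauchy--Schwarz inequality also gives $\E[Y_1]\ge1-\sqrt{K/(4K)}=1/2$. Lemma~\ref{lem} then yields $s(1)\ge1/3$ for large $p$, a contradiction. Hence $\nu_p(K)\ge k/(4K)$, which implies the stated bound.

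\paragraph{Mean and fourth moment of $\psi$.}
Let now $k$, $M$, $\widehat L$ and $\psi$ be as in Section~\ref{sec:noL}, and assume $A\ne0$. We always have $\widehat L\le M\norm A$, and $M\le\lceil\sqrt{\ln p}\,\rceil$. If $\widehat L<\norm A$, the coordinate of $U$ along a top eigenvector is smaller than $p^{-5}$ in absolute value. That coordinate has density at most $\sqrt{p/(2\pi)}$, so this event has probability at most $p^{-9/2}$.

Given $\widehat L$, the $\phi_i$ are independent, identically distributed and symmetric. If $\widehat L\ge\norm A$, none of them is replaced by $0$. A spherical $Z$ satisfies $\E[ZZ^T]=I_p$ and $\E[(v^TZ)^4]\le3\norm v^4$. The computations of Section~\ref{pr:main} therefore give $\E[\psi\psi^T\mid\widehat L]=A$ and, for a unit vector $u$,
\[\E[(u^T\psi)^4\mid\widehat L]\le3\norm A^2+4\widehat L\norm A/M\le7\norm A^2.\]

If $\widehat L<\norm A$, the replacement rule ensures $\norm{\phi_i}^2\le2p\widehat L$. The conditional fourth moment of $u^T\psi$ is then at most $12p^2\norm A^2$. The rule is invariant under sign changes of the coordinates of $Z$ in an eigenbasis of $A$, so $\E[\psi\psi^T\mid\widehat L]$ is diagonal in that basis. Its entry at an eigenvalue $\lambda\le\widehat L$ is at most $\lambda$, by \eqref{eq:partial}. Its entry at an eigenvalue $\lambda>\widehat L$ is at most $2p\widehat L\le2p\lambda$. Thus $\E[\psi\psi^T\mid\widehat L]\preceq2pA$.

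Put $F(A)=\E_A[\psi\psi^T]$. Combining the two cases, for large $p$,
\[(1-p^{-3})A\preceq F(A)\preceq(1+p^{-3})A,\qquad\E[(u^T\psi)^4]\le(7+o(1))\norm A^2.\]

\paragraph{Removal of the bias.}
With probability $1-1/p$, use $\psi$. With probability $1/p$, read $A$ entirely with $p$ products and use a centered Gaussian vector with covariance $pA-(p-1)F(A)$. This matrix is a known function of $A$ and lies between $0$ and $2A$. The resulting vector has covariance exactly $A$. For large $p$, its outer product satisfies $\mu_2(A)\le8\norm A^2$. Its mean cost is at most $k+\frac32M+1\le11\ln p/\ln\ln p$.\hfill$\square$

\subsection{Proof of Theorem \ref{th:newton}}\label{pr:newton}

Let $\mathcal F_n$ be generated by the first $n$ steps.

\paragraph{Consistency.}
By Theorem~\ref{th:main} and Assumption 1, the matrices $\psi_n\psi_n^T-\nabla^2G(m_{n-1})-\beta_nI_p$ are martingale differences with bounded second moments. The martingale convergence theorem and Kronecker's lemma give
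\begin{equation}\label{eq:S}
S_n=\sum_{i=1}^n\big(\nabla^2G(m_{i-1})+\beta_iI_p\big)+o(\sqrt n\ln n)\quad\text{a.s.}
\end{equation}
The Hessian of $G$ is positive semidefinite and bounded, and $1-\beta>1/2$. Hence $\norm{S_n}=\mathcal O(n)$ and $\|S_n^{-1}\|=\mathcal O(n^{\beta-1})$ almost surely. For $V_n=G(m_n)-G(m)$, Taylor's formula and Assumption 2 yield
\[\E[V_{n+1}\mid\mathcal F_n]\le V_n-\norm{S_n}^{-1}\norm{\nabla G(m_n)}^2+C'\|S_n^{-1}\|^2(1+V_n).\]
Since $\sum\|S_n^{-1}\|^2<\infty$, the Robbins--Siegmund theorem \cite{RS} shows that $V_n$ converges and that $\sum\norm{S_n}^{-1}\norm{\nabla G(m_n)}^2<\infty$. In particular, $\liminf\norm{\nabla G(m_n)}=0$. The convex function $G$ has a unique minimizer, so its sublevel sets are compact. A subsequence of $(m_n)$ therefore tends to $m$. It follows that $V_n\to0$ and $m_n\to m$. Then \eqref{eq:S} gives $\overline S_n\to H$.

\paragraph{The martingale term.}
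Put $B_n=(n+1)S_n^{-1}$, which tends to $H^{-1}$, and $\xi_{n+1}=\nabla g(X_{n+1},m_n)-\nabla G(m_n)$. Define
\[\zeta_{n+1}=B_n\xi_{n+1}\ind_{\{\|B_n\|\le2\|H^{-1}\|,\ \|m_n-m\|\le1\}},\qquad M_n=\sum_{i\le n}\zeta_i.\]
Almost surely, the indicator equals $1$ for large $n$. The martingale differences $\zeta_n-H^{-1}\nabla g(X_n,m)$ tend to $0$ in $L^2$, by Assumption 2 and dominated convergence. Therefore $\E\norm{M_n}=\mathcal O(\sqrt n)$, and $M_n/\sqrt n$ converges in law to $\mathcal N(0,H^{-1}\Sigma H^{-1})$.

The same localization shows that $n^{-1}\sum_{i\le n}\norm{\nabla g(X_i,m_{i-1})-\nabla g(X_i,m)}^2\to0$ in probability. With the law of large numbers, this gives $\overline\Sigma_n\to\Sigma$.

\paragraph{The remainder.}
Write $\nabla G(m_n)=H_n(m_n-m)$ with $H_n\to H$, and let $R_n=n(m_n-m)+M_n$. For large $n$,
\[R_{n+1}=R_n+n^{-1}(I_p-B_nH_n)(R_n-M_n).\]
Fix $\varepsilon\in(0,1/4)$. Since $\norm{I_p-B_nH_n}\le\varepsilon$ eventually, iteration gives, almost surely,
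\[\norm{R_n}\le\mathcal O(n^{1/4})+\varepsilon\sum_{i<n}(n/i)^{1/4}\norm{M_i}/i .\]
The last sum does not depend on $\varepsilon$ and has expectation $\mathcal O(\sqrt n)$. As $\varepsilon$ is arbitrary, $R_n/\sqrt n\to0$ in probability.\hfill$\square$

\subsection{Proof of Theorem \ref{th:finite}}\label{pr:finite}

Put $Y_i=Q^{-1/2}\psi_i\psi_i^TQ^{-1/2}$, and let $\E_i$ denote expectation given $\mathcal F_{i-1}$ and $X_i$. By Theorem~\ref{th:main},
\[C_i:=\E_i[Y_i]=Q^{-1/2}(A_i+\beta_iI_p)Q^{-1/2}.\]
Given also the level $J$, the vector $Q^{-1/2}\psi_i$ is centered Gaussian with a covariance $D$ of trace at most $\tau$. The conditional mean of $Y_i^l$ is diagonal in an eigenbasis of $D$. The inequalities of H\"older and Minkowski bound it by $(2l-1)!!\,\tau^{l-1}D$. Hence $\E_i[Y_i^l]\preceq l!\,(2\tau)^{l-1}C_i$.

For $\theta=\varepsilon/(4\tau)$, summing the exponential series gives
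\[\E_i[e^{\pm\theta Y_i}]\preceq I_p+\theta(\pm1+\varepsilon)C_i\preceq e^{\theta(\pm1+\varepsilon)C_i}.\]
For a fixed symmetric matrix $M$ and a random symmetric matrix $Y$, one has $\E\tr e^{M+Y}\le\tr\exp(M+\ln\E e^Y)$ \cite[Corollary 3.3]{Tropp}. Since the matrix logarithm and $\tr\exp$ are monotone,
\[\tr\exp\Big(\theta\sum_{i\le n}\big(\pm(Y_i-C_i)-\varepsilon C_i\big)\Big)\]
is a nonnegative supermartingale starting from $p$. By the maximal inequality, with probability at least $1-\delta/2$ it never exceeds $2p/\delta$. On that event, for all $n$,
\[\pm\sum_{i\le n}(Y_i-C_i)\preceq\varepsilon\sum_{i\le n}C_i+\theta^{-1}\ln(2p/\delta)I_p.\]
A union bound over the two signs and conjugation by $Q^{1/2}$ complete the proof.\hfill$\square$

\end{document}
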